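# Data Integration with Many External Studies: Instance-Wise Efficiency Bounds and the Limits of Oracle Inference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Penalized methods match an oracle that knows which external studies are valid, provided the biases are well separated from zero. We determine what can be gained without separation. An internal study has size $n$. A growing number $K$ of external studies, with sizes of order $N$, report normal estimates with known covariances from finitely many, possibly redundant, reduced models. At most a known fraction $\varepsilon<1$ of them is invalid.

We construct an interval whose coverage is uniform over all biases. We also construct an estimator that is nearly locally minimax at every sequence of bias distributions, up to a polylogarithmic factor in $K$ and a small relaxation of the validity assumption.

When each bias is either gross or drawn from a fixed law on the $n^{-1/2}$ scale, we find the bound exactly, under a tail or nondegeneracy condition and away from boundary cases. The external studies then amount to one constraint, a level set of a weighted sum of Christoffel functions. This gives a sharp criterion for uniformly valid intervals of oracle length. For one scalar summary with a valid majority and $m$ nearby populations, the threshold is $N=nK^{-1/(2m)+o(1)}$. When $N\ge n$, oracle length is attainable at all such bias laws exactly when the efficient correction survives the deletion of any set of models with total share below $2\varepsilon$.

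## 1. Introduction

Published regression results can improve the analysis of a new study even when they use fewer covariates (Chatterjee et al. 2016). They can also bias it if they describe other populations. Zhai and Han (2022) proposed a penalized constrained maximum likelihood method that selects the valid information and is as efficient as an oracle. They left three questions open: how to handle a growing number of partly redundant studies, how to allow for external sampling error, and how to obtain inference that accounts for selection error.

For fixed $K$, related oracle results were given by Huang, Huang, and Kim (2023) and, with external sampling error, by Hu et al. (2022) and Zhai and Han (2024). Wang, Wang, and Miao (2023) allowed many sources that estimate a common parameter. Oracle properties obtained by consistent selection are not uniform in the biases (Leeb and Pötscher 2008). Some assumption is therefore needed for honest inference, meaning inference with uniform coverage (Armstrong and Kolesár 2021; Chen et al. 2025). Meng and Li (2026) obtained the order of the optimal interval length under known bias bounds. Guo et al. (2023) obtained honest intervals for a common parameter under a majority rule.

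The closest optimality results concern $K$ normal observations, most of which share a mean. With a constant fraction of outliers, Kotekal and Gao (2024) showed that the worst-case error is of order $(\log K)^{-1/2}$ standard deviations. Wang, Chai, and Gao (2026) found the order of the shortest intervals that adapt to the outlier fraction. These results take the worst case over the biases. They do not say what a given collection of studies is worth, and they do not cover studies that estimate different parameters.

We address that question for normal summaries from finitely many reduced models, given an upper bound on the invalid fraction. First, we give an honest interval that needs no separation, no valid majority and no nonsingularity of the moment constraints. Second, we prove that one estimator is nearly optimal at every sequence of bias distributions, in the relaxed sense of Theorem 2. Third, we evaluate the bound exactly for the fixed bias laws of Assumption 3. Fourth, we characterize the laws in that class at which honest inference can match the oracle. Redundancy among the external models turns out to be what protects against the loss of an entire model.

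Several ingredients are borrowed. Optimizing over the mixing laws within a confidence band is the localization idea of Ignatiadis and Wager (2022). Our interval has the bias-aware form of Donoho (1994) and Armstrong and Kolesár (2021). The Christoffel function is the classical solution of the maximal-mass moment problem (Akhiezer 1965). Moment matching is standard for mixtures (Heinrich and Kahn 2018; Wu and Yang 2020), and Wang, Chai, and Gao (2026) use it together with positivity certificates. The main new tool is Lemma 2. It turns local agreement of two arbitrary normal mixtures into global agreement, and is related in spirit to the derivative bounds of Jiang and Zhang (2009).

## 2. The Proposed Method

### 2.1. Setting and Notation

The internal study observes $n$ independent copies of $O=(Y,X,Z)$ from $P$. The law of $Y$ given $(X,Z)$ is parametric and the covariate law is unrestricted. The target $\beta=\beta(P)$ is one regression coefficient, with maximum likelihood estimator (MLE) $\tilde\beta$.

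Each external study fits one of $J$ reduced models, for example a regression on a subset or a categorization of $X$. Let $\theta_j(P)\in\mathbb R^{d_j}$ be the limit of the fitted coefficients of model $j$ under $P$. Stack these into $\theta(P)\in\mathbb R^D$ and put $d=\max_jd_j$. Let $\tilde\theta$ be the efficient internal estimator of $\theta(P)$.

**Assumption 1.** The number $J$ is fixed, $K\to\infty$, and the number $K_j$ of studies using model $j$ satisfies $K_j/K\to\pi_j>0$. A study $k$ using model $j$ reports
$$\hat\theta_k\sim\mathcal N(\theta_k^*,\Sigma_j/N),\tag{1}$$
where $\Sigma_j$ is known and positive definite. The reports are independent of each other and of the internal sample.

Limits are taken as $n\to\infty$, and no relation among $n$, $N$ and $K$ is imposed here. Studies that fit the same model with different precisions may be given different labels $j$.

Fix a sequence $\zeta_n\to0$. Study $k$ is *valid* if $\sqrt n\|\theta_k^*-\theta_j(P)\|\le\zeta_n$. A configuration $(\theta_1^*,\dots,\theta_K^*)$ is *admissible* if at least $(1-\varepsilon)K$ studies are valid, where $\varepsilon\in(0,1)$ is known. The invalid studies may be spread over the models in any way and may have any biases. Our guarantees cover exact validity as a special case. The lower bounds use the tolerance $\zeta_n$ to absorb Taylor remainders.

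Let $\mathcal P_n$ be a neighborhood of a law $P_0$. Let $(\varphi,\psi)$ be the efficient influence function of $(\beta,\theta)$ at $P_0$, with covariance $\Gamma$, and let $U$ be the range of $\Gamma_{\theta\theta}$. Redundant models make $U$ a proper subspace of $\mathbb R^D$.

**Assumption 2.**

(i) $\varphi$ is not in the span of $\psi$, so $\Gamma$ has range $\mathbb R\times U$.

(ii) Along every sequence $P\in\mathcal P_n$, and for every subsample of size $n'\asymp n$,
$$\xi_n=\sqrt{n'}\{(\tilde\beta,\tilde\theta)-(\beta,\theta)(P)\}\xrightarrow{d}\mathcal N(0,\Gamma),\qquad \operatorname{dist}(\xi_n,\mathbb R\times U)=o_p(\zeta_n).$$
The subsample also gives a positive semidefinite $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|=o_p(\zeta_n^2)$.

(iii) For $v\in\mathbb R\times U$ there are local alternatives $P_{n,v}\in\mathcal P_n$, with $P_{n,0}=P_0$. Uniformly for bounded $v$, they are differentiable in quadratic mean with score $v^T\Gamma^+(\varphi,\psi)$, and
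$$\sqrt n\{(\beta,\theta)(P_{n,v})-(\beta,\theta)(P_0)\}=v+o(\zeta_n).$$

Here $\Gamma^+$ is the pseudoinverse. Parts (ii) and (iii) are the usual efficiency expansions. They hold with $\zeta_n=1/\log n$ when the remainders are polynomially small. Our procedures do not use $P_0$.

### 2.2. The Oracle and the Constrained Normal Problem

Write $\sigma^2(a)=\operatorname{var}(\varphi-a^T\psi)$. If $\theta_j(P)$ is known for $j\in S$, the efficiency bound for $\beta$ is the minimum of $\sigma^2(a)$ over vectors $a$ supported on the blocks in $S$. For nonredundant constraints this is the oracle variance in Theorem 5 of Zhai and Han (2022). Let $a_*$ be an unrestricted minimizer and put $\sigma_*=\sigma(a_*)$.

More generally, suppose the local parameter of $\theta$ is known to lie in a set $I\subset U$. Fix a continuous loss $\ell:\mathbb R\to[0,1]$ that is a nondecreasing function of $|x|$, and define
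$$R(I)=\inf_T\ \sup_{v=(b,u)\in\mathbb R\times I}E\,\ell\{T(\xi)-b\},\qquad \xi\sim\mathcal N(v,\Gamma).\tag{2}$$
The infimum is over randomized rules, and $R(\emptyset)=0$. Thus $R(U)$ is the risk of the MLE and $R(\{0\})$ is the risk with $\theta$ known. We will identify the set $I$ that the external studies supply.

### 2.3. Estimation and Inference

Fix a level $\alpha\in(0,1/2)$ and a small $\eta\in(0,\alpha)$. Write $B(x,t)$ for a closed ball.

**Step 1.** Let $\hat P_j$ be the empirical law of the reports from model $j$. Call a mixing law $H$ *feasible* if $P_H=H*\mathcal N(0,\Sigma_j/N)$ satisfies
$$\sup_A\left|\sqrt{\hat P_j(A)}-\sqrt{P_H(A)}\right|\le\frac{\log K}{\sqrt K},\tag{3}$$
where $A$ ranges over boxes in the coordinates $\Sigma_j^{-1/2}\theta_j$. Let $\hat\lambda_j(x)$ be the supremum of $H\{B(x,\zeta_n/\sqrt n)\}$ over feasible $H$, or zero if there is none. This is the largest share of these studies that could be valid if $\theta_j(P)=x$.

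**Step 2.** Compute $\tilde\theta^{(1)}$ and $\hat\Gamma$ from $n_1=\lfloor\eta n\rfloor$ internal observations. Put
$$\mathcal E=\{\theta:n_1(\tilde\theta^{(1)}-\theta)^T(\hat\Gamma_{\theta\theta}+\zeta_n^2\mathrm I)^{-1}(\tilde\theta^{(1)}-\theta)\le\chi^2_{D,1-\eta}\},$$
$$\hat C=\Big\{\theta\in\mathcal E:\ \sum_jK_j\hat\lambda_j(\theta_j)\ge(1-\varepsilon)K\Big\}.\tag{4}$$
If $\hat C$ is empty, use $\{\tilde\theta^{(1)}\}$ in its place in Step 3.

**Step 3.** Compute $(\tilde\beta^{(2)},\tilde\theta^{(2)})$ from the other $n_2=n-n_1$ observations. Let $z$ and $z'$ be the upper $\alpha/2$ and $(\alpha-\eta)/2$ normal quantiles. Put $\hat\sigma^2(a)=(1,-a^T)(\hat\Gamma+\zeta_n^2\mathrm I)(1,-a^T)^T$. The confidence interval is
$$\tilde\beta^{(2)}-a^T\tilde\theta^{(2)}+\Big[\inf_{\hat C}a^T\theta-\frac{z'\hat\sigma(a)}{\sqrt{n_2}},\ \sup_{\hat C}a^T\theta+\frac{z'\hat\sigma(a)}{\sqrt{n_2}}\Big],\tag{5}$$
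with $a$ chosen to minimize its length.

For a point estimate, consider problem (2) with the set $\sqrt n\hat C$ and covariance $\hat\Gamma/(1-\eta)+\eta\mathrm I$. Take a rule whose maximum risk is within $\eta$ of the minimax value. Apply it to $\sqrt n(\tilde\beta^{(2)},\tilde\theta^{(2)})$ plus independent $\mathcal N(0,\eta\mathrm I)$ noise, and call the output $\sqrt n\hat\beta$.

No study is classified as valid or invalid, so there is no selection error to correct.

## 3. Asymptotic Properties

The *risk* of an estimator $T_n$ is $E\,\ell[\sqrt n\{T_n-\beta(P)\}]$. An interval is *honest* if its minimum coverage, over $P\in\mathcal P_n$ and all admissible configurations, has lower limit at least $1-\alpha$. In the theorems, $C$ depends only on $\Gamma$. We write $k_\eta=z'/(z\sqrt{1-\eta})$, which tends to one as $\eta\to0$. Proofs are in the Appendix.

### 3.1. Uniform Validity

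**Theorem 1 (Honesty).** *Under Assumptions 1 and 2, the interval (5) is honest. Uniformly over $P\in\mathcal P_n$ and admissible configurations, its half-length is at most $\{k_\eta z\sigma(0)+o_p(1)\}/\sqrt n$, and the risk of $\hat\beta$ exceeds that of the MLE by at most $C\eta+o(1)$.*

### 3.2. Optimality at Every Bias Distribution

A *scenario* consists of internal laws $P_{n,v_n}$, with $v_n$ bounded, and probability laws $H_{1,n},\dots,H_{J,n}$. For studies using model $j$, the scaled parameters $\sqrt n\{\theta_k^*-\theta_j(P_0)\}$ are drawn independently from $H_{j,n}$. We require the expected fraction of valid studies to have lower limit above $1-\varepsilon$. The configuration is then admissible with probability tending to one.

Two scenarios *agree* on a set of reports if the total variation distance between the laws of those reports tends to zero.

Let $h_j^2(H,H')=\int(\sqrt p-\sqrt{p'})^2$, where $p$ and $p'$ are the densities of one model-$j$ report under the scaled laws $H$ and $H'$. For a given scenario and a constant $M$, define
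$$\lambda_{j,n}(x;t)=\sup\big\{H(B(x,t)):\ h_j^2(H,H_{j,n})\le(\log K)^{10d+3}/K\big\},$$
$$I_n=\Big\{u\in U:\ \|u\|\le M,\ \sum_j\pi_j\lambda_{j,n}(u_j;M\zeta_n)\ge1-\varepsilon-\eta\Big\}.$$
These sets are bounded, so they have Hausdorff limits along subsequences.

**Theorem 2 (Instance Optimality).** *Suppose Assumptions 1 and 2 hold. Fix any scenario and any sufficiently large $M$. Along any subsequence on which $I_n$ converges to a compact set $I$, the following hold.*

*(i) The upper limiting risk of $\hat\beta$ is at most $R(I)+C\eta$.*

*(ii) Consider any estimator, possibly depending on $P_0$ and the $H_{j,n}$, that uses the internal sample and a prespecified set of at most $K/(\log K)^{10d+4}$ reports. Consider the scenarios that agree with the given one on those reports, with $\varepsilon$ and $\zeta_n$ relaxed to $\varepsilon+2\eta$ and $(M+1)\zeta_n$. The supremum of the estimator's upper limiting risk over these scenarios is at least $R(I)$.*

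The theorem places no condition on the scale, tails or support of the bias laws, on how they change with $n$, or on $N$. Its cost is the relaxation in part (ii). The next result removes that relaxation for an explicit class of laws.

### 3.3. The Exact Efficiency Bound

Put $s_n=\max\{1,\sqrt{n/N}\}$.

**Assumption 3.**

(i) $\log s_n^2/\log K\to\kappa\in[0,\infty]$, and $1/(2\kappa)$ is not a positive integer. Put $r=\lfloor1/(2\kappa)\rfloor$, with $r=\infty$ if $\kappa=0$.

(ii) $H_{j,n}$ is the sum of a fixed subprobability measure $G_j$ and a *gross* part. The gross part is supported on $\{\|b\|\ge s_n\rho_n\}$, where $\rho_n^2/\log(2s_n)\to\infty$.

(iii) If $r=\infty$, either $n/N$ is bounded or every $G_j$ has a finite exponential moment.

(iv) If $1\le r<\infty$, each $G_j$ either has at most $r$ support points or is *nondegenerate*. The latter means that a polynomial of degree at most $2r$ that is nonnegative on the affine hull of the support, and vanishes on the support, vanishes on the hull.

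Fixed nonzero biases, as in Zhai and Han (2022), are gross if $N/\log n\to\infty$. Part (iv) is automatic if $d_j=1$, if $r=1$, or if $G_j$ has a nonzero absolutely continuous component. When $n/N$ is bounded, the $G_j$ are unrestricted.

For finite $r$, define
$$\lambda_j(x)=\inf\Big\{\int F\,dG_j:\ F\ge0\text{ a polynomial of degree at most }2r,\ F(x)=1\Big\}.\tag{6}$$
For $r=\infty$, put $\lambda_j(x)=G_j(\{x\})$. When $d_j=1$ or $r=1$, nonnegative polynomials are sums of squares, and (6) is the classical Christoffel function. We keep that name in general. Set
$$\Lambda(u)=\sum_j\pi_j\lambda_j(u_j),$$
$$I_G=\{u\in U:\Lambda(u)\ge1-\varepsilon\},\qquad I_G^\circ=\{u\in U:\Lambda(u)>1-\varepsilon\}.$$

**Theorem 3 (Exact Bound).** *Suppose Assumptions 1–3 hold. Let $\mathcal S$ be the class of scenarios that agree, on all $K$ reports, with the reports generated by $(H_{j,n})$. Then every estimator $T_n$ satisfies*
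$$\sup_{\mathcal S}\limsup_n\operatorname{risk}(T_n)\ge R(I_G^\circ),$$
*while*
$$\sup_{\mathcal S}\limsup_n\operatorname{risk}(\hat\beta)\le R(I_G)+C\eta.$$
*Moreover, $R(I_G^\circ)=R(I_G)$ for all but countably many $\varepsilon$.*

Thus the external studies are worth the single constraint $u\in I_G$. Their sampling error determines the degree $r$, their heterogeneity determines the functions $\lambda_j$, and their redundancy determines $U$. The estimator is told neither $r$ nor the $G_j$.

**Example 1.** Let $J=1$ and $U=\mathbb R^d$. Let $G_1$ be a probability law with mean $\mu$ and covariance $\Omega$.

If $\kappa>1/2$, then $I_G^\circ=U$ and the bound is the risk of the MLE. This holds even when all studies are valid and $NK/n\to\infty$.

If $1/4<\kappa<1/2$, then
$$I_G=\Big\{u\in\mu+\operatorname{range}\Omega:\ (u-\mu)^T\Omega^+(u-\mu)\le\frac{\varepsilon}{1-\varepsilon}\Big\}.$$
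Every linear combination on which the populations agree is used in full. This is a version of component-wise selection that does not depend on the choice of coordinates.

### 3.4. Oracle Information Integration

Now let the internal law be $P_0$, and suppose
$$\sum_j\pi_jG_j(\{0\})>1-\varepsilon.\tag{7}$$
The oracle knows $\theta_j(P_0)$ for $j\in S_0=\{j:G_j(\{0\})>0\}$. When $NK/n\to\infty$, it can learn these values by averaging the valid reports. Let $a_0$ minimize $\sigma(a)$ among vectors supported on $S_0$, and put $\sigma_0=\sigma(a_0)$.

We say that *oracle inference is possible at $G$* if, for every $c>0$, some honest interval has half-length at most $(1+c)z\sigma_0/\sqrt n$ with probability tending to one in this scenario.

**Theorem 4 (Oracle Inference).** *Suppose Assumptions 1–3 and (7) hold. Let*
$$\Lambda^*=\sup\{\Lambda(u):u\in U,\ a_0^Tu\ne0\},$$
*with $\sup\emptyset=0$. If $\Lambda^*<1-\varepsilon$, oracle inference is possible at $G$, and (5) achieves it for small enough $\eta$. If $\Lambda^*>1-\varepsilon$, it is impossible.*

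A valid majority is not required. For example, let $J=1$ and $N\ge n$, and suppose the nonzero biases have no atoms. Then $\Lambda^*=0$, so any guaranteed positive fraction of valid studies suffices.

**Corollary 1 (Number of Populations).** *In Theorem 4, let $J=d=1$, $\varepsilon<1/2$ and $\sigma_*<\sigma(0)$. Oracle inference is possible at $G$ if and only if $r=\infty$ or $G_1$ has at most $r$ support points.*

With $m$ nearby populations, counting the internal one, the threshold is therefore $N=nK^{-1/(2m)+o(1)}$. Grossly biased populations do not count toward $m$. The case $m=1$ matches the $K^{-1/4}$ interval length of Wang, Chai, and Gao (2026).

**Corollary 2 (Redundancy).** *Suppose Assumptions 1 and 2 hold. Call a set $S$ of models sufficient if $a_*^T\psi$ lies in the span of $\{\psi_j:j\in S\}$. Write $\pi(S)=\sum_{j\in S}\pi_j$.*

*(i) Let $\kappa=0$. Oracle inference is possible at every $G$ satisfying Assumption 3 and (7) if and only if every $S$ with $\pi(S)>1-2\varepsilon$ is sufficient.*

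*(ii) Let $N/n\to\infty$, and suppose every $S$ with $\pi(S)\ge1-2\varepsilon$ is sufficient. Then (5) has half-length at most $\{k_\eta z\sigma_*+o_p(1)\}/\sqrt n$, uniformly over $P\in\mathcal P_n$ and all admissible configurations.*

The factor two is familiar from error correction and from identification with invalid instruments (Candès and Tao 2005; Kang et al. 2016). Here the code is formed by the reduced models themselves.

**Example 2.** Suppose the external studies regress $Y$ by least squares on an intercept and a subset of $p$ covariates, and the $2^p$ subsets are equally common. For covariance matrices of $(Y,X)$ outside a proper algebraic set, both parts of Corollary 2 apply whenever $\varepsilon<1/8$. This holds for every $p$, although each model has share only $2^{-p}$.

To see this, center the variables and let $e_A$ be the residual for subset $A$. The influence functions of that model span the projections of $e_A$ and of $X_ie_A$, $i\in A$, onto the tangent space. A family with more than three quarters of all subsets contains more than half of those that include any given $i$. The residuals $e_A$ with $i\in A$ lie in the $p$-dimensional space of linear combinations of $(Y,X)$ uncorrelated with $X_i$.

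Suppose first that the covariates are mutually uncorrelated and each is correlated with $Y$. Then $e_A=Y-\sum_{l\in A}c_lX_l$ with all $c_l\neq0$. A hyperplane contains at most half the vertices of a cube, so the family's residuals with $i\in A$ span that $p$-dimensional space. Likewise, all its residuals together have rank $p+1$. The residuals are rational functions of the covariance, so these ranks persist generically. The family therefore spans the influence functions of every model.

## 4. Implementation

For each box, (3) places linear bounds on $H$. Hence $\hat\lambda_j(x)$ is the value of an infinite-dimensional linear program. Given $\hat C$, the length of (5) is convex in $a$. The inverse in Step 2 is regularized, so singular constraints need no separate treatment.

The point estimator requires the numerical solution of a constrained normal minimax problem. We make no claim about its computational cost, and we have not studied finite-sample behavior. Enlarging $\hat C$ to a union of arbitrarily fine grid cubes and rounding $\hat\Gamma$ leaves only countably many rules to select, which settles measurability.

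## 5. Discussion

Matching the oracle with honest inference does not require identifying the valid studies. It requires excluding every rival parameter value that would change the efficient correction and could be supported by a fraction $1-\varepsilon$ of the studies. Theorem 3 computes how much support each rival can claim.

Some limitations remain. The number of distinct reduced models is fixed, and $\varepsilon$ must be supplied. The normal model (1) is a substantive assumption, especially when $N$ is much smaller than $n$. We do not know whether the polylogarithmic loss in Theorem 2 is necessary, and its exponent has not been optimized. Boundary values of $\kappa$, and the laws excluded by Assumption 3, are covered by Theorem 2 but have no explicit formula here.

## Appendix: Proofs

Here $C$ denotes a constant that may change from line to line. We write $g_c$ for the $\mathcal N(0,c\mathrm I)$ density and $g=g_1$.

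### A.1. Two Lemmas

The first lemma is a standard relative Vapnik–Chervonenkis bound.

**Lemma 1.** *Let $\hat P$ be the empirical law of $k$ independent points in $\mathbb R^d$ with average law $\bar P$. If $kt^2\ge8$, then*
$$\Pr\Big\{\sup_{A\text{ a box}}\big|\hat P(A)^{1/2}-\bar P(A)^{1/2}\big|>t\Big\}\le4(2k+1)^{2d}e^{-kt^2/8}.$$

*Proof.* Let $\hat P'$ come from an independent copy of the sample. For each $A$ we have $E\{\hat P'(A)^{1/2}-\bar P(A)^{1/2}\}^2\le1/k$. By symmetrization, the probability is at most twice the probability that $|\hat P(A)^{1/2}-\hat P'(A)^{1/2}|>t/2$ for some $A$. That event implies
$$|\hat P(A)-\hat P'(A)|>\tfrac t2\{\hat P(A)+\hat P'(A)\}^{1/2}.$$
Condition on the pairs of observations and swap within pairs at random. Hoeffding's inequality bounds the probability for one box by $2e^{-kt^2/8}$. Boxes pick out at most $(2k+1)^{2d}$ subsets of the $2k$ points. ∎

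**Lemma 2 (Localization).** *Let $H,H'$ be probability laws on $\mathbb R^d$, and let $P,P'$ have densities $H*g,\ H'*g$. For a large integer $L$, partition $W=[-L^6,L^6)^d$ into cubic cells of side $L^{-4}$. Put*
$$\mathcal D=\sum_{\text{cells }A}\{P'(A)^{1/2}-P(A)^{1/2}\}^2,\qquad\chi(b)=e^{-\|b\|^2/(2L^{10})}.$$
*Then $\tilde H=\chi H'+(1-\chi)H$ satisfies*
$$\int\big\{(\tilde H*g)^{1/2}-(H*g)^{1/2}\big\}^2\le C(\mathcal D+e^{-L}).$$
*Both $C$ and the threshold for $L$ depend only on $d$.*

*Proof.* Put $\nu=H'-H$ and $S=H'+H$. Then $\tilde H-H=\chi\nu$ and $\tilde H+H\ge\chi S$. The integral is therefore at most $\int\{(\chi\nu)*g\}^2/\{(\chi S)*g\}$.

Let $c=L^{10}/(1+L^{10})$. Completing the square gives
$$\{(\chi\mu)*g\}(y)=c^{d/2}e^{-(1-c)\|y\|^2/2}(\mu*g_c)(cy)$$
for every finite signed measure $\mu$. After the substitution $w=cy$, it remains to bound
$$\int\chi(w)\,\frac{(\nu*g_c)^2(w)}{(S*g_c)(w)}\,dw.$$
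The ratio is at most $S*g_c$, so the complement of $W$ contributes at most $2e^{-L^2/2}$.

*Reduction to small blocks.* Group the cells into cubes $Q$ of side $1/L$. Let $w_0$ be the center of $Q$ and put $m_0=(S*g)(w_0)$. Take any real $w$ with $\|w-w_0\|\le L^{-1/2}$.

If $\|b-w_0\|\le3\sqrt L$, the values $g(w-b)$, $g_c(w-b)$ and $g(w_0-b)$ are within constant factors of each other. For all other $b$, each is at most $Ce^{-4L}$. Hence the cubes with $m_0<e^{-2L}$ together contribute at most $Ce^{-2L}|W|\le Ce^{-L}$. For the remaining cubes,
$$(S*g)(w)\asymp(S*g_c)(w)\asymp m_0\qquad\text{when }\|w-w_0\|\le L^{-1/2}.\tag{A.1}$$

*Polynomial approximation.* Fix one of these cubes. The function $\Delta=\nu*g$ is entire, and
$$|\Delta(w+iv)|\le e^{\|v\|^2/2}(S*g)(w).\tag{A.2}$$
So $|\Delta|\le Cm_0$ on the complex ball of radius $L^{-1/2}$ about $w_0$. Let $T$ be its Taylor polynomial of degree $2L$ at $w_0$. Cauchy's estimates give $|\Delta-T|\le Cm_0e^{-L}$ on the ball of half that radius.

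Let $\|\cdot\|_Q$ be the $L^2(Q)$ norm. The $L^2$ Markov inequality says that $\|q'\|\le Ck^2\|q\|$ on $[-1,1]$ for polynomials of degree $k$ (Hille, Szegő, and Tamarkin 1937). Thus each partial derivative has operator norm at most $CL^3$ on polynomials of degree at most $2L$ in $L^2(Q)$.

This has two consequences. First, writing $T(\cdot+iv)=e^{iv\cdot\nabla}T$ gives
$$\|T(\cdot+iv)\|_Q\le2\|T\|_Q\qquad\text{for }\|v\|\le L^{-4}.$$
Second, let a bar denote averaging over each cell. Poincaré's inequality gives $\|T-\bar T\|_Q\le CL^{-1}\|T\|_Q$, and hence $\|T\|_Q\le2\|\bar T\|_Q$.

*Conclusion.* For a standard normal vector $Z$, Gaussian integration gives
$$(\nu*g_c)(w)=E\,\Delta(w+i\sqrt{1-c}\,Z).$$
By (A.1) and (A.2), the event $\|Z\|>L$ contributes at most $Cm_0e^{-L}$. On its complement the imaginary shift is at most $L^{-4}$. Minkowski's inequality and the two consequences above yield
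$$\|\nu*g_c\|_Q\le C\|\bar\Delta\|_Q+Cm_0e^{-L}|Q|^{1/2}.$$
Each cell $A\subset Q$ has $(P+P')(A)\le Cm_0|A|$. Using (A.1) once more,
$$\int_Q\frac{(\nu*g_c)^2}{S*g_c}\le C\sum_{A\subset Q}\frac{\{P'(A)-P(A)\}^2}{P'(A)+P(A)}+Ce^{-2L}|Q|.$$
Each summand is at most $2\{P'(A)^{1/2}-P(A)^{1/2}\}^2$. Summing over $Q$ completes the proof. ∎

### A.2. Proof of Theorem 1

Take any sequence of internal laws in $\mathcal P_n$ and admissible configurations. By Lemma 1, with probability tending to one, the empirical law of the $\theta_k^*$ in each group is feasible. Then $\theta(P)$ satisfies the inequality in (4).

By Assumption 2(ii), $\hat\Gamma+\zeta_n^2\mathrm I$ lies between $\{1\pm o_p(1)\}(\Gamma+\zeta_n^2\mathrm I)$. Also $(\Gamma+\zeta_n^2\mathrm I)^{-1/2}\xi_n$ converges to a normal vector whose covariance is an orthogonal projection. The same holds for the $\theta$ block. Therefore
$$\liminf\Pr\{\theta(P)\in\hat C\}\ge1-\eta.\tag{A.3}$$

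The weights $a$ are independent of the second subsample. Given $a$ and $\hat\Gamma$, the statistic $(1,-a^T)\xi_n/\hat\sigma(a)$ is a linear form of norm at most $1+o_p(1)$ in the standardized vector. It therefore exceeds $z'$ in modulus with probability at most $\alpha-\eta+o(1)$. With (A.3), this proves honesty.

For every fixed $a$, $\sqrt n$ times the half-length of (5) is at most
$$k_\eta z\sigma(a)+\tfrac12\sqrt n\operatorname{diam}(a^T\hat C)+o_p(1).\tag{A.4}$$
Taking $a=0$ gives the length bound.

The added Gaussian noise and Scheffé's lemma upgrade weak convergence to total variation convergence. Thus the input of the rule in Step 3, centered at $\sqrt n(\beta,\theta)(P)$, is $o_p(1)$ in total variation from $\mathcal N\{0,\hat\Gamma/(1-\eta)+\eta\mathrm I\}$. On the event $\theta(P)\in\hat C$, the conditional risk is at most the minimax value in Step 3 plus $\eta+o_p(1)$. Comparing with the rule that returns the first coordinate, and using (A.3), gives the risk bound. ∎

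### A.3. Proof of Theorem 2

Put $C_n=\sqrt n\{\hat C-\theta(P_0)\}$, with $\hat C$ as in (4).

**Lemma 3.** *In any scenario there are a constant $C_0$ and $M_1=O_p(1)$ such that, with probability tending to one, every $u\in C_n$ satisfies*
$$\|u\|\le M_1,\qquad\operatorname{dist}(u,U)\le M_1\zeta_n,\qquad\sum_j\pi_j\lambda_{j,n}(u_j;C_0\zeta_n)\ge1-\varepsilon-o(1).$$
*On the event $\theta(P)\in\mathcal E$, $M_1$ may be taken constant.*

*Proof.* The first two claims follow from the form of $\mathcal E$ and Assumption 2. For the third, Lemma 1 shows that the true mixing law $H$ is feasible with probability tending to one. Work on that event, and take any $x$ and any feasible $H'$.

Use the coordinates $\sqrt N\Sigma_j^{-1/2}(\cdot-x)$. In them the tolerance ball $B$ lies within radius $\varrho=\|\Sigma_j^{-1/2}\|\zeta_n\sqrt{N/n}$. Put $L=\lceil\log K\rceil$.

Suppose $\varrho\le L$. By (3), $\mathcal D\le CL^{10d+2}/K$. Let $\delta^2$ be the bound in Lemma 2. The square root of the total mass of $\tilde H$ is within $\delta$ of one. Its normalization $H''$ therefore satisfies
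$$h_j^2(H'',H)\le4\delta^2\le(\log K)^{10d+3}/K$$
for large $K$. Since $\chi\to1$ on $B$, we also have $H''(B)\ge H'(B)-o(1)$.

Suppose $\varrho>L$. Normal tails and (3) give
$$H'(B)\le P_{H'}([-2\varrho,2\varrho]^{d_j})+o(1)\le H([-3\varrho,3\varrho]^{d_j})+o(1).\tag{A.5}$$
On the $\sqrt n$ scale, the last cube lies in a ball of radius $C_0\zeta_n$, so we take $H''=H$.

Both bounds are uniform in $x$ and $H'$. The claim now follows from (4). ∎

**Lemma 4.** *Let $I\subset U$. Suppose that for every $\delta>0$ the following event has probability tending to zero: $\theta(P)\in\hat C$ and some point of $C_n$ is farther than $\delta$ from $I$. Then $\limsup\operatorname{risk}(\hat\beta)\le R(I)+C\eta$.*

*Proof.* Suppose $C_n$ lies within $\delta$ of $I$. In the problem of Step 3, center the observation at $\sqrt n(\beta,\theta)(P_0)$ and project it onto $\mathbb R\times U$. Since $\Gamma$ is nonsingular on this space, the resulting law is within $C(\eta+\delta)+o_p(1)$ in total variation of $\mathcal N\{(b,u),\Gamma\}$. Here $u\in I$, and $b$ is the unchanged target.

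Applying a nearly minimax rule for $I$ shows that the minimax value in Step 3 is at most $R(I)+C(\eta+\delta)+o_p(1)$. Use the last paragraph of Section A.2 and let $\delta\to0$. ∎

**Lemma 5.** *Suppose that for each $v$ in a set $V\subset\mathbb R\times U$ there is a scenario with $v_n\to v$, and that all these scenarios agree on the reports used by $T_n$. Along a subsequence, there is a randomized statistic $T$ of $\xi\sim\mathcal N(v,\Gamma)$, with values in $[-\infty,\infty]$, such that $\sqrt n\{T_n-\beta(P_0)\}\xrightarrow{d}T$ in scenario $v$, for every $v\in V$. If $V=\mathbb R\times I$, the supremum of the upper limiting risks is at least $R(I)$.*

*Proof.* Replace the reports by draws from one common sequence of laws. This changes no limit and makes $T_n$ a randomized function of the internal sample.

Put $\Delta_n=n^{-1/2}\sum_i(\varphi,\psi)(O_i)$. The internal log likelihood ratio is
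$$v^T\Gamma^+\Delta_n-\tfrac12v^T\Gamma^+v+o_p(1).$$
Choose a subsequence on which the scaled estimator and $\Delta_n$ converge jointly under $P_0$. Le Cam's third lemma gives the representation (van der Vaart 1998, Theorems 6.6 and 7.10).

The risks converge because $\ell$ is bounded and continuous. Replacing infinite values of $T$ by zero cannot increase the loss, so (2) applies. ∎

For Theorem 2(i), take $M\ge M_1+C_0$ with the constant $M_1$ of Lemma 3. On the event $\theta(P)\in\hat C$, outside a set of vanishing probability, the projection onto $U$ of every $u\in C_n$ belongs to $I_n$. Apply Lemma 4.

For part (ii), take $(b,u)\in\mathbb R\times I$ and choose $u_n\in I_n$ with $u_n\to u$. Use the internal law $P_{n,(b,u_n)}$, and mixing laws that attain $\lambda_{j,n}(u_{n,j};M\zeta_n)$ to within $\eta/2$. By Assumption 2(iii), this is a scenario for the relaxed parameters. The squared Hellinger distance between the laws of the reports used is at most $1/\log K$. Apply Lemma 5. ∎

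### A.4. Proof of Theorem 3

*Upper bound.* We show that
$$x_n\to x\quad\text{implies}\quad\limsup\lambda_{j,n}(x_n;C_0\zeta_n)\le\lambda_j(x).\tag{A.6}$$
Make a linear change of coordinates so that $\Sigma_j=\mathrm I$. The scaled reports then have noise variance $n/N$. Let $F\ge0$ be a polynomial of finite degree $q\le2r$ with $F(x)=1$. Put $t_n(b)=\exp\{-\|b\|^2/(4s_n^2)\}$.

Expanding in Hermite polynomials gives
$$F(b)t_n(b)=\sum_{|\iota|\le q}c_{\iota,n}(\partial^\iota g_2)(b/s_n),\qquad|c_{\iota,n}|\le Cs_n^q.$$
Define $f_n$ by the same sum with $g_2$ replaced by $g_{2-n/(Ns_n^2)}$. This variance lies in $[1,2]$. Hence $\|f_n\|_\infty\le Cs_n^q$ and $f_n*g_{n/N}=Ft_n$.

For every $H$ in the definition of $\lambda_{j,n}$, Assumption 3(i) now gives
$$\Big|\int Ft_n\,d(H-H_{j,n})\Big|\le Cs_n^q\,h_j(H,H_{j,n})\to0.$$
The gross part contributes at most $C(s_n\rho_n)^qe^{-\rho_n^2/C}\to0$ to $\int Ft_n\,dH_{j,n}$.

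Pass to a subsequence on which $s_n$ has a limit in $[1,\infty]$. Then $t_n$ converges locally uniformly to a function $t$ that is either Gaussian or identically one. Since $Ft_n\ge0$, the upper limit in (A.6) is at most $\int Ft\,dG_j/t(x)$.

If $r<\infty$, then $t=1$, and minimizing over $F$ proves (A.6).

If $r=\infty$, the measure $tG_j+\delta_x$ has a finite exponential moment, so polynomials are dense in its $L^2$ space. Approximate the indicator of $\{x\}$ by polynomials $q_i$ and take $F=q_i^2/q_i(x)^2$. The bound tends to $G_j(\{x\})$, which again proves (A.6).

The event used for the third claim of Lemma 3 depends only on the reports. It therefore has probability tending to one in every scenario of $\mathcal S$. By Lemma 3, (A.6) and compactness, for every $\delta>0$,
$$\Pr(C_n\text{ lies within }\delta\text{ of }I_G)\to1.\tag{A.7}$$
Lemma 4 gives the upper bound.

*Lower bound.* We show that whenever $0<w<\lambda_j(x)$, there are probability laws $H_n'$ with
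$$H_n'(\{x\})\ge w,\qquad h_j^2(H_n',H_{j,n})=o(1/K).\tag{A.8}$$

If $\lambda_j(x)=G_j(\{x\})$, take $H_n'=H_{j,n}$. This covers $r=\infty$. It also covers a support of at most $r$ points, as one sees from
$$F(b)=\prod_{y\in\operatorname{supp}G_j,\ y\ne x}\frac{\|b-y\|^2}{\|x-y\|^2}.$$

Otherwise let $\mathcal A$ be the affine hull of the support, or $\mathbb R^{d_j}$ if $r=0$. For $r\ge1$, the squared distance to $\mathcal A$ shows that $\lambda_j=0$ off $\mathcal A$. Hence $x\in\mathcal A$.

A nonzero nonnegative polynomial $F$ on $\mathcal A$ of degree at most $2r+1$ has degree at most $2r$. It extends to a nonnegative polynomial on $\mathbb R^{d_j}$ by orthogonal projection. Then $\int F\,dG_j>wF(x)$: this follows from (6) if $F(x)>0$, and from nondegeneracy if $F(x)=0$.

The normalized nonnegative polynomials form a compact set. By monotone convergence, the strict inequality therefore holds for all of them when $G_j$ is replaced by its restriction $G^c$ to one large ball.

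Consider the functional $F\mapsto\int F\,dG^c-wF(x)$ on polynomials of degree at most $2r+1$ on $\mathcal A$. It lies in the convex cone generated by point evaluations. Otherwise a separating hyperplane would give a nonzero $F\ge0$ on which it is nonpositive. So it is integration against a finitely supported measure $Q\ge0$.

Put $\nu=w\delta_x+Q-G^c$ and $H_n'=H_{j,n}+\nu$. Then $H_n'$ is a probability law, $\nu$ has compact support, and the moments of $\nu$ vanish through degree $2r+1$.

Rescale so that the noise is standard normal. Since $r<\infty$, we have $s_n\to\infty$. Taylor's theorem gives
$$|(\nu*g)(y)|\le Cs_n^{-2r-2}(1+\|y\|)^{2r+2}e^{\|y\|}g(y),$$
while the part $G^c$ alone gives $(H_{j,n}*g)(y)\ge C^{-1}e^{-\|y\|}g(y)$. Hence
$$h_j^2(H_n',H_{j,n})\le\int\frac{(\nu*g)^2}{H_{j,n}*g}\le Cs_n^{-4r-4}=o(1/K),$$
because $2\kappa(r+1)>1$. This proves (A.8).

For $u\in I_G^\circ$, apply (A.8) at each $x=u_j$ with weights satisfying $\sum_j\pi_jw_j>1-\varepsilon$. Where $\lambda_j(u_j)=0$, take $w_j=0$ and leave $H_{j,n}$ unchanged. Together with $P_{n,(b,u)}$, these laws form a scenario in $\mathcal S$ for every $b$. Lemma 5 gives the lower bound.

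Finally, $I_G^\circ(\varepsilon)\subset I_G(\varepsilon)\subset I_G^\circ(\varepsilon')$ for $\varepsilon'>\varepsilon$. The two bounds therefore coincide at every continuity point of the monotone function $\varepsilon\mapsto R\{I_G^\circ(\varepsilon)\}$. ∎

### A.5. Proof of Theorem 4

If $\Lambda^*<1-\varepsilon$, then $a_0^Tu=0$ on $I_G$. The first claim follows from (A.4) and (A.7).

Suppose $\Lambda^*>1-\varepsilon$, and choose $u\in I_G^\circ$ with $a_0^Tu\ne0$. Put
$$v(t)=t\,\Gamma(1,-a_0^T)^T/\sigma_0^2.$$
By the normal equations for $a_0$, the first coordinate of $v(t)$ is $t$ and its blocks in $S_0$ vanish. By (7), $P_{n,v(t)}$ and the original external laws form a scenario for every $t$. By (A.8), there is an agreeing scenario at $v=(0,u)$.

Assume that oracle inference is possible. For a given $c$, contiguity carries the length bound to all these scenarios. Apply Lemma 5 to the midpoint of the interval. We obtain a statistic $T_c$ such that
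$$\Pr{}_v\{|T_c-v_1|\le(1+c)z\sigma_0\}\ge1-\alpha\tag{A.9}$$
for all $v=v(t)$ and for $v=(0,u)$, where $v_1$ is the first coordinate.

We now use the argument of Blyth (1951). On the line $v(t)$, the statistic $X=(1,-a_0^T)\xi\sim\mathcal N(t,\sigma_0^2)$ is sufficient. Under the prior $t\sim\mathcal N(0,1/c)$, the posterior is $\mathcal N(\rho X,\rho\sigma_0^2)$ with $\rho=1/(1+c\sigma_0^2)$.

For each $\delta>0$ there is $\gamma>0$, independent of small $c$, such that the posterior probability of the event in (A.9) is at most
$$1-\alpha+O(c)-\gamma\,1\{|T_c-\rho X|>\delta\}.$$
Averaging (A.9) over the prior shows that $|T_c-\rho X|>\delta$ has marginal probability $O(c)$. The marginal law has density at least $\sqrt c/C$ with respect to the law at $t=0$. Hence this event has probability $O(\sqrt c)$ at $v=0$.

It follows that $T_c-X\to0$ in probability as $c\to0$, under $v=0$. By absolute continuity the same holds under $v=(0,u)$. There $X\sim\mathcal N(-a_0^Tu,\sigma_0^2)$, so $\Pr(|X|\le z\sigma_0)<1-\alpha$. This contradicts (A.9). ∎

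### A.6. Proofs of the Corollaries

*Corollary 1.* If $r=\infty$ or $G_1$ has at most $r$ support points, then $\lambda_1(x)=G_1(\{x\})$. By (7), $\Lambda^*\le\varepsilon<1-\varepsilon$.

Otherwise let $r'\le r$ be the largest integer with $\int b^{2r'}dG_1<\infty$. Let $p_0,\dots,p_{r'}$ be the orthonormal polynomials of $G_1$. Nonnegative univariate polynomials are sums of squares, so
$$\lambda_1(x)=1\Big/\sum_{i\le r'}p_i(x)^2.$$
This function is continuous, and $\lambda_1(0)\ge G_1(\{0\})>1-\varepsilon$. Hence $\Lambda^*>1-\varepsilon$. Theorem 4 applies in both cases. ∎

*Corollary 2.* By linear algebra, $S$ is sufficient exactly when $a_*^Tu=0$ for every $u\in U$ whose blocks in $S$ vanish.

(i) For $u\in I_G$, put $S=\{j:u_j=0\}$. Adding (7) to the inequality $\Lambda(u)\ge1-\varepsilon$ gives $2(1-\varepsilon)<1+\pi(S)$. Under the stated condition $S$ is sufficient, so $a_*^Tu=0$. Now apply (A.4) and (A.7), noting that $\sigma_*\le\sigma_0$.

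Conversely, suppose $\pi(S)>1-2\varepsilon$ and $S$ is not sufficient. Take $u\in U$ vanishing on $S$ with $a_*^Tu\ne0$, and let $G_j=(\delta_0+\delta_{u_j})/2$. Then $S_0$ contains every model, and
$$\Lambda(0)=\Lambda(u)\ge\{1+\pi(S)\}/2>1-\varepsilon.$$
Theorem 4 shows that oracle inference is impossible.

(ii) Inequality (A.5) also holds when $H$ is the empirical law of a fixed configuration and $\varrho$ is enlarged to $\max\{\varrho,(N/n)^{1/4}\}$. Thus there is $t_n\to0$ such that, with probability tending to one, every $\theta\in\hat C$ has at least $\{1-\varepsilon-o(1)\}K$ studies with $\sqrt n\|\theta_k^*-\theta_j\|\le t_n$. At least $\{1-2\varepsilon-o(1)\}K$ of these are valid.

Put $u=\sqrt n\{\theta-\theta(P)\}$ and $S=\{j:\|u_j\|\le t_n+\zeta_n\}$. There are finitely many sets of models, so $\pi(S)\ge1-2\varepsilon$ for large $n$. Hence $S$ is sufficient, and $a_*$ is the sum of a vector supported on $S$ and a vector orthogonal to $U$.

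Since $\operatorname{dist}(u,U)=o_p(1)$ uniformly over $\mathcal E$, we get $a_*^Tu=o_p(1)$ uniformly over $\hat C$. Apply (A.4). ∎

## References

Akhiezer, N. I. (1965), *The Classical Moment Problem*, Edinburgh: Oliver and Boyd.

Armstrong, T. B., and Kolesár, M. (2021), "Sensitivity Analysis Using Approximate Moment Condition Models," *Quantitative Economics*, 12, 77–108.

Blyth, C. R. (1951), "On Minimax Statistical Decision Procedures and Their Admissibility," *Annals of Mathematical Statistics*, 22, 22–42.

Candès, E. J., and Tao, T. (2005), "Decoding by Linear Programming," *IEEE Transactions on Information Theory*, 51, 4203–4215.

Chatterjee, N., Chen, Y.-H., Maas, P., and Carroll, R. J. (2016), "Constrained Maximum Likelihood Estimation for Model Calibration Using Summary-Level Information From External Big Data Sources," *Journal of the American Statistical Association*, 111, 107–117.

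Chen, S., Li, S., Zhang, B., and Ye, T. (2025), "Minimax Rates and Adaptivity in Combining Experimental and Observational Data," *Journal of Causal Inference*, 13.

Donoho, D. L. (1994), "Statistical Estimation and Optimal Recovery," *The Annals of Statistics*, 22, 238–270.

Guo, Z., Li, X., Han, L., and Cai, T. (2023), "Robust Inference for Federated Meta-Learning," arXiv:2301.00718.

Heinrich, P., and Kahn, J. (2018), "Strong Identifiability and Optimal Minimax Rates for Finite Mixture Estimation," *The Annals of Statistics*, 46, 2844–2870.

Hille, E., Szegő, G., and Tamarkin, J. D. (1937), "On Some Generalizations of a Theorem of A. Markoff," *Duke Mathematical Journal*, 3, 729–739.

Hu, W., Wang, R., Li, W., and Miao, W. (2022), "Semiparametric Efficient Fusion of Individual Data and Summary Statistics," arXiv:2210.00200.

Huang, Y., Huang, C.-Y., and Kim, M.-O. (2023), "Simultaneous Selection and Incorporation of Consistent External Aggregate Information," *Statistics in Medicine*, 42, 5630–5645.

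Ignatiadis, N., and Wager, S. (2022), "Confidence Intervals for Nonparametric Empirical Bayes Analysis," *Journal of the American Statistical Association*, 117, 1149–1166.

Jiang, W., and Zhang, C.-H. (2009), "General Maximum Likelihood Empirical Bayes Estimation of Normal Means," *The Annals of Statistics*, 37, 1647–1684.

Kang, H., Zhang, A., Cai, T. T., and Small, D. S. (2016), "Instrumental Variables Estimation With Some Invalid Instruments and Its Application to Mendelian Randomization," *Journal of the American Statistical Association*, 111, 132–144.

Kotekal, S., and Gao, C. (2024), "Optimal Estimation of the Null Distribution in Large-Scale Inference," arXiv:2401.06350.

Leeb, H., and Pötscher, B. M. (2008), "Sparse Estimators and the Oracle Property, or the Return of Hodges' Estimator," *Journal of Econometrics*, 142, 201–211.

Meng, X., and Li, Y. (2026), "Fundamental Limits of Honest Inference with Heterogeneous Transfer Sources," arXiv:2611.14684.

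van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.

Wang, Q., Chai, S., and Gao, C. (2026), "Adaptive Confidence Intervals in Efron's Gaussian Two-Groups Model," arXiv:2604.26992.

Wang, R., Wang, Q., and Miao, W. (2023), "A Robust Fusion-Extraction Procedure with Summary Statistics in the Presence of Biased Sources," *Biometrika*, 110, 1023–1040.

Wu, Y., and Yang, P. (2020), "Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments," *The Annals of Statistics*, 48, 1981–2007.

Zhai, Y., and Han, P. (2022), "Data Integration with Oracle Use of External Information from Heterogeneous Populations," *Journal of Computational and Graphical Statistics*, 31, 1001–1012.

Zhai, Y., and Han, P. (2024), "Integrating External Summary Information under Population Heterogeneity and Information Uncertainty," *Electronic Journal of Statistics*, 18, 5304–5329.
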